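# Forecast-Powered Combinatorial Clock Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds a combinatorial auction needs if it can only post anonymous item prices and observe truthful demand. Machine learning (ML)-powered clock auctions fit a model of the bidders and post prices that clear it. We analyze a different principle: post the conditional mean of the final prices. First, suppose that the market is drawn from a known prior, and that its clearing prices contain a cube of radius $r$ centered in a known box of side $B$. For *every* such prior, the principle clears $m$ items in $O(m\log(2+B/r))$ expected rounds, whereas always clearing a single model from the prior's support can take $2^{\Omega(m)}$ rounds. Second, suppose that each of $n$ privately informed bidders has values in $[0,1]$ and cares about a known region of at most $s$ items. Let $\kappa\ge1$ bound the ratio of $n$ to the optimal fractional welfare. Without any prior, $T$ clock rounds and raised clock bids yield a fractional allocation with efficiency loss $\tilde O(\min\{s/T,\ s^7\kappa/T^2\})$, however large the market is and however the regions overlap. For regions of size $T^{o(1)}$ and one additional bidder with a public valuation, we prove a lower bound that matches up to a factor $T^{o(1)}$ when $\kappa$ is at most polynomial in $T$, even against personalized bundle prices and value queries. Our bounds concern rounds, not computation.

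## 1 Introduction

In a *combinatorial auction*, bidders compete for bundles of items that they may regard as substitutes or complements. Valuations are too large to report in full, and full efficiency requires exponential communication in the worst case (Nisan and Segal 2006). Practical designs therefore elicit preferences over several rounds.

The leading design is the *combinatorial clock auction (CCA)* (Ausubel, Cramton, and Milgrom 2006). In each round, the auctioneer posts one price per item, the same for all bidders, and each bidder names the bundle she wants. Rounds are costly, so the central design question is how much efficiency a given number of rounds can buy.

### 1.1 ML-Powered Price Discovery

Brero and Lahaie (2018) and Brero, Lahaie, and Seuken (2019) choose prices from Bayesian beliefs about the valuations. The ML-CCA of Soumalias et al. (2024), which is our starting point, trains a neural network for each bidder and searches for prices that clear the learned market. In spectrum simulations it often clears markets that the CCA does not, and it reaches high efficiency sooner.

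That work justifies each price vector as a good attempt to clear the market at once. It does not bound the number of attempts. Tosta, Arnold, and Brero (2026) show that the distinction matters: with one item, maximizing the probability of immediate clearing can take a number of rounds linear in the number of possible markets.

Two questions remain. Is there a rule that simply posts a learned prediction and is provably fast for every prior? And what can a clock auction guarantee with far fewer rounds than items, when clearing prices need not exist?

### 1.2 Our Contributions

We address both questions by posting a *forecast of the final prices*.

1. We show that the posterior mean of a bounded $d$-dimensional vector is refuted by valid linear inequalities, with a given margin, only $\tilde O(d)$ times in expectation. The prior is arbitrary (Lemma 1).
2. If the prior is known and clearing prices exist with a margin, averaging the clearing prices of posterior samples clears the market in $\tilde O(m)$ expected rounds (Theorem 1). Clearing one model from the prior's support in each round can take exponentially many rounds (Proposition 1).
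3. For bidders with bounded values and known regions of size $s$, we prove that a deterministic, prior-free clock auction has fractional efficiency loss $\tilde O(\min\{s/T,\ s^7\kappa/T^2\})$ (Theorem 2). Here $\kappa$ measures competition. The bound has no other dependence on the numbers of bidders and items.
4. Neither exponent of $T$ can be improved in a bound that is polynomial in $s$, provided that one bidder with a public valuation is allowed (Theorem 3). In these markets, the best rate changes from $\kappa/T^2$ to $1/T$ as competition grows, and richer queries improve it by at most a factor $T^{o(1)}$ for polynomially bounded $\kappa$.

### 1.3 Further Related Work

Cutting-plane methods compute equilibrium prices from demand queries (Nisan and Segal 2006; Paes Leme and Wong 2017). Their guarantees require more rounds than items. The center-of-gravity method (Levin 1965; Newman 1965) queries the mean of a *uniform* distribution, and Wang (2025) gives it a Bayesian reading. Its analysis rests on Grünbaum's inequality, which fails for general distributions. Lemma 1 shows that the rate survives anyway.

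Dong et al. (2022) minimize sums of low-dimensional convex functions with a nearly linear *total* number of component queries. Smoothing (Nesterov 2005) gives a $1/T$ rate, but it needs responses to regularized problems rather than to linear prices. Bousquet et al. (2016) bound the welfare of the CCA for small bundles, and Dobzinski, Nisan, and Oren (2014) study efficiency under limited interaction. We know of no earlier rate for anonymous item prices that is independent of the size of the market and the overlap of the regions.

### 1.4 Practical Considerations and Incentives

Like Soumalias et al. (2024), we assume truthful myopic bidding and allow prices to fall. Payment and activity rules are outside our scope. Theorem 1 needs an accurate posterior mean. The auction in Theorem 2 is obtained by solving a finite game, and we do not give an efficient implementation.

## 2 Preliminaries

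### 2.1 Formal Model for Clock Auctions

There are $m$ items with capacities $c\in\mathbb N^m$, the largest of which is $c_{\max}$. Bundles are elements of $\mathcal X=\prod_j\{0,\dots,c_j\}$. Bidder $i$ has a monotone valuation $v_i:\mathcal X\to\mathbb R_{\ge0}$ with $v_i(0)=0$.

In each round of a *clock auction*, the auctioneer posts one vector $p\in\mathbb R^m_{\ge0}$. Every bidder reports a bundle $x_i$ that maximizes $v_i(x)-\langle p,x\rangle$, breaking ties arbitrarily. Prices are *clearing* if some choice of such bundles is feasible and leaves only items of price zero unsold. Let
$$W(p)=\langle p,c\rangle+\sum_i\max_{x\in\mathcal X}\{v_i(x)-\langle p,x\rangle\}.$$
We use three standard facts (see Paes Leme and Wong 2017; Soumalias et al. 2024). The excess supply $c-\sum_ix_i$ is a subgradient of $W$ at $p$. Clearing prices minimize $W$ over $\mathbb R^m_{\ge0}$. Clearing prices support every efficient allocation.

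### 2.2 Regional Markets and Raised Clock Bids

**Definition 1 (Regional Market).** A *regional market* has $n$ *regional bidders*. Each has a publicly known set $S_i$ of at most $s$ items, and a private valuation with values in $[0,1]$ that depends only on these items. The sets $S_i$ may overlap arbitrarily. The market may also contain *public bidders*, whose valuations are unrestricted but known.

A public bidder can represent, for example, the seller's reserve value for unsold bundles. We restrict all bundles of a regional bidder to her region.

A *fractional allocation* gives each bidder a lottery over bundles, with expected total demand at most $c$. Let $\mathrm{OPT}$ be the largest welfare of a fractional allocation. After the clock rounds, the bidders *raise their clock bids*: they report their values for the bundles they demanded. Let $\mathcal B_i$ consist of these bundles and the empty bundle. For a public bidder, let $\mathcal B_i=\mathcal X$. By linear programming duality, the best fractional allocation supported on the sets $\mathcal B_i$ has welfare
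$$V=\min_{p\ge0}\Big\{\langle p,c\rangle+\sum_i\max_{x\in\mathcal B_i}\{v_i(x)-\langle p,x\rangle\}\Big\}.\tag{1}$$
The *loss* is $\Delta=\mathrm{OPT}-V$, and the *efficiency loss* is $\Delta/\mathrm{OPT}$. A market has *competition at most $\kappa$* if $n\le\kappa\cdot\mathrm{OPT}$.

**Remark 1 (Fractional Allocations).** The integral efficiency of raised clock bids can stay near 50% after any number of demand queries (Soumalias et al. 2025, Theorem 3.2). The fractional benchmark isolates the loss due to incomplete price discovery. A basic optimal solution gives a nondegenerate lottery to at most $m$ bidders, so an integral allocation loses at most the values of $m$ further bidders.

**Remark 2 (Regions).** Some restriction is necessary, and small bundles are not enough. Take $m$ items of capacity one and $m$ bidders who value every nonempty bundle at $1$. All bidders may name the same item in each round. Then $V\le T$, while $\mathrm{OPT}=m$.

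## 3 Learning from Demand Query Observations

A demand response gives linear inequalities on the quantities that the auctioneer wants to predict. In this section, we bound how often such an inequality can exclude, or nearly exclude, the current prediction.

Let $\xi$ be a random vector in a box of side $B$ in $\mathbb R^d$. Let $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ be a filtration, where $\mathcal F_t$ is the information available before step $t$. Write $\mathbb E_t$ for $\mathbb E[\,\cdot\mid\mathcal F_t]$, $\mu_t$ for the conditional law of $\xi$, and $\bar\xi_t$ for its mean. For an affine function $\ell$, define
$$\operatorname{dev}_t(\ell)=\int|\ell(y)-\ell(\bar\xi_t)|\,d\mu_t(y).$$

**Definition 2 (Deep Cut).** Fix $\varepsilon>0$ and let $\gamma=1/(120d)$. A *cut* at step $t$ is an $\mathcal F_{t+1}$-measurable affine function $\ell_t$ with $\ell_t(\xi)\le0$ almost surely. It is *deep* if
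$$\ell_t(\bar\xi_t)+\gamma\operatorname{dev}_t(\ell_t)>\varepsilon\|\nabla\ell_t\|_1 .$$

**Lemma 1 (Forecast Lemma).** For every sequence of cuts and every $t$,
$$\mathbb E_t\,\#\{t'\ge t:\ell_{t'}\text{ is deep}\}\le5d\ln\Big(1+\frac B{2\varepsilon}\Big).$$

*Proof.* See Appendix A. A cut through the mean may remove almost no posterior mass. We therefore follow the best *log-concave fit* to a smoothed posterior. This fit has the same mean, so a deep cut removes a constant fraction of its mass. Discarding that part improves the fit by a constant amount. ∎

## 4 Forecast-Powered Demand Query Generation

In this section, valuations are unrestricted and are drawn from a known prior. We first examine the idea behind the ML-powered rounds of ML-CCA. Call a possibly randomized auction *single-model* if every price vector it posts clears some market in the support of the prior. This includes clearing a posterior sample, clearing the most likely market, and maximizing the probability of clearing.

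**Proposition 1 (One Model Is Not Enough).** For every $m\ge11$, there is a prior over markets with two bidders and $m$ items of capacity two with the following properties. The clearing prices of each market form a cube of radius $1/16$ centered in $[1,3]^m$. Every single-model auction needs at least $e^{m/8}/2$ expected rounds to post clearing prices.

*Proof.* See Appendix B. ∎

Averaging removes the obstacle for every prior.

**Theorem 1 (Averaging Clears the Market).** Let the market be drawn from any prior, together with a vector $p^*$ in a fixed box of side $B$. Suppose that all prices within $\ell_\infty$-distance $r$ of $p^*$ are clearing. Suppose also that in each round, with conditional probability at least $1/2$ given the history, the posted vector is within $\ell_\infty$-distance $r/2$ of the posterior mean of $p^*$. Then demand equals supply after at most
$$2+10\,m\ln(1+B/r)$$
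rounds in expectation. In particular, it suffices to post the average of $\lceil2(B/r)^2\ln(4m)\rceil$ independent posterior samples of $p^*$.

*Proof.* Let $z_t$ be the excess supply at the posted vector $p^t$, and put $z_t=0$ after the auction has stopped. The point $p^*+r\operatorname{sign}(z_t)$ minimizes $W$. By the subgradient inequality,
$$\ell_t(p)=\langle z_t,p-p^t\rangle+r\|z_t\|_1$$
is therefore a cut for $\xi=p^*$.

Call round $t$ *accurate* if $\|p^t-\bar\xi_t\|_\infty\le r/2$. In an accurate round, $\ell_t(\bar\xi_t)\ge r\|z_t\|_1/2$. If moreover $z_t\ne0$, the cut is deep for every $\varepsilon<r/2$. By Lemma 1, the expected number of accurate rounds is at most $1+5m\ln(1+B/r)$. Each round is accurate with conditional probability at least $1/2$, which gives the bound. The last claim follows from Hoeffding's inequality and a union bound over the items. ∎

On the markets of Proposition 1, averaging $O(\log m)$ models thus takes $O(m)$ rounds. In the worst case over priors, Theorem 1 is optimal up to a factor $O(\log m)$ when $B/r\ge32$ (Remark 3 in Appendix B).

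## 5 Forecast-Powered Clock Auction for Regional Markets

We now drop the prior and the assumption that clearing prices exist.

**Theorem 2 (Efficiency in Regional Markets).** Fix the capacities, the regions, the public bidders, and numbers $\kappa\ge1$ and $T\in\mathbb N$. There is a deterministic clock auction with at most $T$ rounds whose raised clock bids satisfy
$$\frac{\Delta}{\mathrm{OPT}}\le C\log^2(2sc_{\max}\kappa T)\cdot\min\Big\{\frac sT,\ \frac{s^7\kappa}{T^2}\Big\}$$
for all regional valuations with competition at most $\kappa$ and all ways of breaking ties. Here $C$ is an absolute constant.

Let $\beta$ denote the right-hand side. We may assume $T\ge4$. We group the rounds into $\tau=\lfloor T/2\rfloor$ *phases* of two rounds and set
$$\eta=\frac1{\lceil\kappa\rceil\tau^2},\qquad\varepsilon=\frac{\eta}{sc_{\max}},\qquad d=2s+1,\qquad\gamma=\frac1{120d},\qquad\lambda=\frac{\gamma}{16s^2}.$$
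We also write $K=5d\ln(1+c_{\max}/\varepsilon)$ and $\Lambda=80/(\gamma\lambda)=O(s^4)$. All posted prices lie on the grid $\Gamma=\{0,\varepsilon,\dots,1\}^m$.

### 5.1 The Price Rule

Consider the following game. In each of $2\tau$ rounds, the auctioneer chooses a vector in $\Gamma$ and an adversary chooses the responses. The adversary wins if some valuation profile allowed by Theorem 2 is consistent with all responses and has $\Delta>\beta\,\mathrm{OPT}$.

This game is finite and has perfect information, so one player has a winning strategy. A winning strategy for the auctioneer proves the theorem. We suppose that the adversary has one, fix it, and defeat it with a randomized price rule. This way of removing randomness is due to Ben-David et al. (1994).

For every complete price sequence $\omega\in\Gamma^{2\tau}$, fix a valuation profile that witnesses the adversary's win, and record the following data.

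- Take an optimal fractional allocation. Let $A_i$ be bidder $i$'s expected value in it and $X_i$ her expected bundle.
- Take a minimizer $P^0$ of (1). Let $u_i=\max_{x\in\mathcal B_i}\{v_i(x)-\langle P^0,x\rangle\}$ and $D_i=A_i-u_i$.
- Define the *final prices* $P$ by $P_j=\min\{P^0_j,1\}$.

These are all functions of $\omega$. Algorithm 1 turns a belief about $\omega$ into the two price vectors of a phase.

> **Algorithm 1: NextPrices**
>
> **Input:** a distribution $\mu$ on $\Gamma^{2\tau}$.
>
> 1. Compute the forecast $\bar P=\sum_\omega\mu(\omega)P(\omega)$.
> 2. Draw independent standard Cauchy variables $C_\omega$, and set $U=\sum_\omega C_\omega\,\mu(\omega)\,(P(\omega)-\bar P)$.
> 3. Clip $\bar P$ and $\bar P+\lambda U$ to $[0,1]^m$. Round each coordinate independently and without bias to an adjacent grid value.
> 4. Post the two resulting vectors in this order.

The second vector lets one anonymous query explore all regions at once. For every $w$, the variable $\langle U,w\rangle$ is Cauchy with scale $\mathbb E_\mu|\langle P-\bar P,w\rangle|$, as in the sketches of Indyk (2006). In every direction of every region, the perturbation therefore matches the remaining uncertainty about the final prices.

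The final prices depend on the queries, which depend on the forecast. We resolve this circularity with a fixed point, as is done in calibrated forecasting (Kakade and Foster 2008).

**Lemma 2 (Self-Fulfilling Forecasts).** There are beliefs $\mu_h$, one for each history $h$ of completed phases, with the following property. If Algorithm 1 is run on $\mu_h$ at every history $h$, then $\mu_h$ is the law of $\omega$ when play continues from $h$.

*Proof.* Use backward induction, starting with point masses at complete histories. Suppose that $\mu_{h,a}$ is defined for every $a\in\Gamma^2$. Map a distribution $\pi$ on $\Gamma^2$ to the output distribution of Algorithm 1 on the input $\sum_a\pi(a)\mu_{h,a}$. For fixed Cauchy variables, the rounding probabilities are continuous in $\pi$. The map is therefore continuous by dominated convergence. By Brouwer's theorem it has a fixed point $\pi$. Set $\mu_h=\sum_a\pi(a)\mu_{h,a}$. ∎

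### 5.2 Efficiency Analysis

Run the rule of Lemma 2. Let $\mathcal F_t$ be generated by all random choices before phase $t$. Future play depends on them only through the posted prices, so the belief used in phase $t$ is the law of $\omega$ given $\mathcal F_t$. A bar with index $t$ denotes $\mathbb E_t$.

The *predicted gap* of regional bidder $i$ is
$$Z_{it}=\bar D_{it}-\langle\bar P_t,\bar X_{it}\rangle .$$
For $0\le t\le\tau$, let $\zeta_{it}=\max_{t<t'\le\tau}(Z_{it'}-5\eta)^+$, with $\zeta_{i\tau}=0$. For the rest of this section, sums over $i$ range over the regional bidders.

**Lemma 3 (Predicted Gaps).**

(a) For $1\le t\le\tau$, we have $\sum_iZ_{it}\ge\mathbb E_t\Delta\ge0$ and $Z_{it}\le\bar A_{it}\le1$.

(b) For $0\le t\le\tau$, we have $\sum_{t'>t}\mathbb E(Z_{it'}-5\eta)^+\le K\,\mathbb E\zeta_{it}$.

(c) There are numbers $\sigma_{it}\ge0$ with $\sum_t\sigma_{it}\le9K$ such that, for $1\le t\le\tau$,
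$$\mathbb E\zeta_{it}\le7\sqrt{s\Lambda\,(\mathbb E|Z_{it}|+5\eta)}+\sigma_{it}.$$

*Proof.* See Appendix C. For (b), a gap above $5\eta$ produces a deep cut in the bidder's own $2s+1$ coordinates. For (c), a small gap together with the absence of deep cuts shows that the product of price uncertainty and demand uncertainty is small. A large gap later then requires a product of two nonnegative martingales to grow, which gives the square root. ∎

*Proof of Theorem 2.* It suffices to show $\mathbb E\Delta\le\beta\,\mathbb E\,\mathrm{OPT}$, because the adversary's strategy forces $\Delta>\beta\,\mathrm{OPT}$ for every $\omega$.

*The rate $1/T$.* By (a), $\zeta_{i0}\le\max_t\bar A_{it}$. Doob's maximal inequality gives
$$\mathbb E\zeta_{i0}\le\int_0^1\min\{1,\mathbb EA_i/y\}\,dy\le\eta+\mathbb EA_i\ln(1/\eta).$$
Sum (a) over the phases, apply (b), and use $\sum_iA_i\le\mathrm{OPT}$:
$$\tau\,\mathbb E\Delta\le(5\tau+K)\eta n+K\ln(1/\eta)\,\mathbb E\,\mathrm{OPT}.$$
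Since $\eta n\le\mathrm{OPT}/\tau^2$, this is the first bound.

*The rate $1/T^2$.* Put $g_t=\frac1n\sum_i\mathbb E(Z_{it}-5\eta)^+$ and $G_t=\sum_{t'>t}g_{t'}$. By (a), the negative gaps have no larger total than the positive ones. Hence
$$\frac{\mathbb E\Delta}n\le g_t+5\eta,\qquad\frac1n\sum_i\mathbb E|Z_{it}|\le2g_t+10\eta.\tag{2}$$
By (b), (c) and Jensen's inequality,
$$G_t\le7K\sqrt{s\Lambda(2g_t+15\eta)}+\frac Kn\sum_i\sigma_{it}.$$
Let $w\le\tau/2$ be a positive integer. Average this inequality over $w<t\le2w$ and multiply by $2w$. As $G_t$ is nonincreasing and $15\eta w^2\le4$, we obtain
$$2wG_{2w}\le14K\sqrt{s\Lambda(2wG_w+4)}+18K^2 .$$
Let $Y=s\Lambda K^2$. We have $G_1\le K\le500Y$ by (b), and $14\sqrt{1004}+18<500$. By induction, $wG_w\le500Y$ for every power of two $w\le\tau$.

Choose such a $w$ in $(\tau/4,\tau/2]$. Then some $t>w$ has $g_t\le4000Y/\tau^2$, and (2) gives
$$\mathbb E\Delta\le\frac{(4000Y+5)\,n}{\tau^2}.$$
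Since $Y=O(s^7\log^2(2sc_{\max}\kappa T))$ and $n\le\kappa\,\mathrm{OPT}$, this is the second bound. ∎

## 6 Limits of Price Discovery

We now compare clock auctions with general protocols. In each round of a *protocol*, all regional bidders simultaneously send messages. A message may depend on the sender's valuation, on all earlier messages, and on public randomness. At the end, the auctioneer outputs any fractional allocation, and $\Delta$ denotes its welfare loss. This covers personalized prices, bundle prices and value queries.

**Theorem 3 (Lower Bound).** Fix a polynomial $f$. For every sufficiently large $T$ and every $\kappa\ge1$, there is a prior over regional markets with unit capacities, regions of size $2^{O(\sqrt{\log T})}$, one public bidder, and competition at most $\kappa$, such that every $T$-round protocol with messages of $f(T)$ bits has
$$\mathbb E\Big[\frac{\Delta}{\mathrm{OPT}}\Big]\ge2^{-O(\sqrt{\log T})}\min\Big\{\frac1T,\ \frac\kappa{T^2}\Big\}.$$
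In each of these markets, an integral allocation attains $\mathrm{OPT}$.

*Proof.* See Appendix D. The efficient allocation follows a hidden chain of $T+1$ pointers, and a protocol can follow only one pointer per round (cf. Nisan and Wigderson 1993). Reed–Solomon codes, used as by Kautz and Singleton (1964), stop a fractional allocation from drifting off the chain. Reed's (1954) decoding of monomials from subcubes lets many groups of bidders share the same items. This keeps $\mathrm{OPT}$ small and yields the rate $1/T$. ∎

For $\kappa$ at most polynomial in $T$, Theorems 2 and 3 agree on these markets up to a factor $T^{o(1)}$.

## 7 Conclusion

Forecasts of the final prices give clock auctions provable convergence. With a known prior and a clearing margin, they clear the market at the center-of-gravity rate, whatever the prior. In regional markets, they lead to fractional efficiency guarantees that do not deteriorate with market size.

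Two questions remain open. We do not know whether the rates of Theorem 2 can be achieved in polynomial time. We also do not know whether they are optimal for regions of constant size, or for markets without public bidders.

# Appendix

## A Proof of Lemma 1

We use two published results.

**Fact 1** (Dümbgen, Samworth, and Schuhmacher 2011, Theorems 2.2 and 2.15, Remark 2.3). Let $\nu$ be a distribution on $\mathbb R^d$ that has a finite mean and is not concentrated on a hyperplane. Among upper semicontinuous log-concave densities, a unique $q$ minimizes $\int-\ln q\,d\nu$. It has the same mean as $\nu$. The minimum value $\Phi(\nu)$ is finite and continuous in the Wasserstein-1 distance.

We call $q$ the *fit* of $\nu$.

**Fact 2** (Grünbaum 1960; Lovász and Vempala 2007, Lemmas 5.4 and 5.5). A real log-concave random variable with standard deviation $\sigma>0$ exceeds its mean by at least $a\sigma$ with probability at least $1/e-a$, for every $a\ge0$.

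We first show that the fit cannot be much narrower than the distribution.

**Lemma 4.** Let $q$ be the fit of $\nu$. Let $f$ be a nonconstant affine function with mean zero and standard deviation $\sigma$ under $q$. Then $\int|f|\,d\nu\le20d\sigma$.

*Proof.* Let $x_0$ maximize $q$, and put $\psi=\ln q(x_0)-\ln q\ge0$. Log-concavity gives $q((x+x_0)/2)\ge\sqrt{q(x)q(x_0)}$. Integrating yields $\int\sqrt q\le2^d/\sqrt{q(x_0)}$. Since $q$ fits $\nu$ at least as well as $\sqrt q/\int\sqrt q$, we have $\int\psi\,d\nu\le\frac12\int\psi\,d\nu+d\ln2$. Thus
$$\int\psi\,d\nu\le2d\ln2.\tag{3}$$

Fix $x$ with $\psi(x)<\infty$, and let $\theta=1/(2d+2\psi(x))\le1/2$. For every $y$,
$$q((1-\theta)y+\theta x)\ge q(y)^{1-\theta}q(x)^\theta\ge q(y)e^{-\theta\psi(x)}.$$
By Chebyshev's inequality, $J=\{|f|\le2\sigma\}$ has $q$-mass at least $3/4$. So $(1-\theta)J+\theta x$ has mass at least
$$\tfrac34(1-\theta)^de^{-\theta\psi(x)}\ge\tfrac3{4e}>\tfrac14,$$
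and it must meet $J$. This gives $\theta|f(x)|\le4\sigma$, that is, $|f(x)|\le8\sigma(d+\psi(x))$. Integrate against $\nu$ and use (3). ∎

*Proof of Lemma 1.* Let $\nu_t$ be the convolution of $\mu_t$ with the uniform law on $[-\varepsilon,\varepsilon]^d$, and let $q_t$ be its fit. Both have mean $\bar\xi_t$, and $\mathbb E_t\nu_{t+1}=\nu_t$.

The law $\nu_t$ has density at most $(2\varepsilon)^{-d}$ and lives on a box of side $B+2\varepsilon$. Cross-entropy is at least entropy, and the uniform density on that box is log-concave. Hence
$$d\ln(2\varepsilon)\le\Phi(\nu_t)\le d\ln(B+2\varepsilon).\tag{4}$$

Almost surely, $\nu_{t+1}$ is supported on $H_t=\{\ell_t\le\varepsilon\|\nabla\ell_t\|_1\}$. Suppose that $\ell_t$ is deep. Then it is nonconstant. Let $\sigma$ be its standard deviation under $q_t$. By Jensen's inequality and Lemma 4,
$$\operatorname{dev}_t(\ell_t)\le\int|\ell_t-\ell_t(\bar\xi_t)|\,d\nu_t\le20d\sigma .$$
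Deepness therefore gives $\varepsilon\|\nabla\ell_t\|_1-\ell_t(\bar\xi_t)<\sigma/6$. By Fact 2, the $q_t$-mass of $H_t$ is at most $1-1/e+1/6<4/5$.

To bound $\Phi(\nu_{t+1})$, use $q_t$ conditioned on $H_t$ if the cut is deep, and $q_t$ itself otherwise. Since $\ln(5/4)>1/5$,
$$\Phi(\nu_{t+1})\le\int-\ln q_t\,d\nu_{t+1}-\tfrac15\mathbf 1[\ell_t\text{ is deep}].$$
The conditional expectation $\mathbb E_t$ of the integral is $\Phi(\nu_t)$. Summing over the steps and using (4) proves the lemma. ∎

## B Proof of Proposition 1

By Hoeffding's inequality and greedy selection, there is a set $\mathcal C\subset\{\pm1\}^m$ of size at least $e^{m/8}$ whose distinct elements have inner product at most $m/2$. After flipping coordinates, we may assume that the all-ones vector $\mathbf 1$ is not in $\mathcal C$.

Draw $\theta$ uniformly from $\mathcal C$. Bidder 2 is additive. She values the first copy of each item at $4$ and the second at $0$. Bidder 1 has a list of bundles $\mathbf 1+y$ with values $4m+2\langle\mathbf 1,y\rangle+f(y)$, where
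$$f(0)=0,\qquad f(\pm e_j)=\pm\theta_j-\tfrac1{16},\qquad f(-\theta')=-\tfrac{3m}4\quad(\theta'\in\mathcal C\setminus\{\theta\}).$$
Her value for a bundle is the largest value of a listed bundle contained in it, or zero if there is none.

Consider prices $p=2\cdot\mathbf 1+z$ with $\|z\|_\infty<2$. Bidder 2 demands $\mathbf 1$. Bidder 1 has positive utility for $\mathbf 1$, and she demands a listed bundle that maximizes the score $f(y)-\langle z,y\rangle$.

If $\|z-\theta\|_\infty\le1/16$, no score is positive. Then $p$ is clearing, with the efficient allocation $(\mathbf 1,\mathbf 1)$. Conversely, all clearing prices support this allocation. Comparing $\mathbf 1$ with $\mathbf 1\pm e_j$ shows that they satisfy $\|z-\theta\|_\infty\le1/16$.

Now let $\|z-\theta'\|_\infty\le1/16$ for some $\theta'\in\mathcal C\setminus\{\theta\}$. The score of $-\theta'$ is at least $3m/16>2$, and all other scores are at most $2$. So bidder 1 demands $\mathbf 1-\theta'$, whatever $\theta$ is. Each unsuccessful round thus excludes one element of $\mathcal C$ and reveals nothing else. The expected number of rounds is at least $|\mathcal C|/2$. ∎

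**Remark 3 (Tightness of Theorem 1).** Delete the bundles $\mathbf 1-\theta'$, replace $1/16$ by $r\le1/16$, and draw $\theta$ uniformly from a grid of spacing $3r$ in $[-1,1]^m$. This gives at least $(2/(3r))^m$ markets with disjoint cubes of clearing prices and $B=2$. Let bidder 1 always report a listed or empty bundle, so that she has at most $2m+2$ responses. Across all these markets, a deterministic auction posts at most $(2m+2)^t$ different vectors in its first $t$ rounds. Every auction therefore needs $\Omega(m\log(1/r)/\log m)$ expected rounds.

## C Proof of Lemma 3

### C.1 Part (a)

A public bidder has the same valuation for all $\omega$. Hence $A_i(\omega)-\langle P^0(\omega'),X_i(\omega)\rangle\le u_i(\omega')$ for all $\omega,\omega'$. Averaging over independent copies gives $\bar D_{it}-\langle\bar P^0_t,\bar X_{it}\rangle\le0$ for every public bidder.

Next, $\Delta=\sum_{\text{all }i}D_i-\langle P^0,c\rangle$ and $\sum_{\text{all }i}\bar X_{it}\le c$. Since $P^0\ge P\ge0$,
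$$\mathbb E_t\Delta\le\sum_{\text{all }i}\big(\bar D_{it}-\langle\bar P^0_t,\bar X_{it}\rangle\big)\le\sum_{\text{regional }i}Z_{it}.$$
Finally, $Z_{it}\le\bar A_{it}$ because $u_i$, $P$ and $X_i$ are nonnegative. ∎

### C.2 Three Cuts, and Part (b)

Fix a regional bidder, drop her index, and restrict all vectors to her region. We apply Lemma 1 to $\xi=(P,X,D)$, padded with zeros to dimension $d$. This vector lies in a box of side $2c_{\max}$, so the lemma bounds the expected number of deep cuts by $K$.

Every bundle $x$ that she demands satisfies
$$v(x)\le u+\langle P,x\rangle .\tag{5}$$
Indeed, (5) holds with $P^0$ in place of $P$. If truncation changes the price of $x$, then $\langle P,x\rangle\ge1\ge v(x)$.

Fix a phase $t$, and write $\bar P=\bar P_t$, $\bar X=\bar X_t$ and $\delta=\lambda U$. Let $x$ and $y$ be her responses in the two rounds. Rounding moves each price by at most $\varepsilon$, so $x$ is optimal at $\bar P$ up to an error of $\varepsilon sc_{\max}=\eta$. In particular,
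$$A-\langle\bar P,X\rangle\le v(x)-\langle\bar P,x\rangle+\eta,\tag{6}$$
$$v(y)-\langle\bar P,y\rangle\le v(x)-\langle\bar P,x\rangle+\eta.\tag{7}$$
If $\bar P+\delta$ is not clipped on her region, then also
$$A-\langle\bar P+\delta,X\rangle\le v(y)-\langle\bar P+\delta,y\rangle+\eta.\tag{8}$$

Define three affine functions of $(P,X,D)$:
$$\begin{aligned}\ell^1&=D-\langle\bar P,X\rangle-\langle P-\bar P,x\rangle-2\eta,\\ \ell^2&=\ell^1-\langle\delta,X-y\rangle,\\ \ell^3&=\ell^2-\langle P-\bar P,y-x\rangle .\end{aligned}$$
If clipping occurs on her region, set $\ell^2=\ell^3=0$ instead. The coefficients are $\mathcal F_{t+1}$-measurable, and all three functions are cuts:

- $\ell^1(\xi)\le0$ follows from (6) and from (5) for $x$.
- $\ell^2(\xi)\le0$ follows from (8), (7) and from (5) for $x$.
- $\ell^3(\xi)\le0$ follows from (8) and from (5) for $y$.

Each satisfies $\varepsilon\|\nabla\ell^k\|_1\le\varepsilon(1+s+sc_{\max})\le3\eta$. At the mean, we have
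$$\ell^1(\bar\xi_t)=Z_t-2\eta,\qquad\ell^2(\bar\xi_t)=\ell^3(\bar\xi_t)=Z_t-2\eta+\langle\delta,y-\bar X\rangle,\tag{9}$$
where the second identity assumes no clipping.

*Proof of (b).* By (9), $\ell^1$ is deep in every phase whose gap exceeds $5\eta$. Fix a level $b>0$. The first $t'>t$ with $Z_{t'}-5\eta>b$ is a stopping time, and it exists exactly when $\zeta_t>b$. Applying Lemma 1 from that time gives
$$\mathbb E\,\#\{t'>t:Z_{t'}-5\eta>b\}\le K\Pr[\zeta_t>b].$$
Integrate over $b$. ∎

### C.3 Part (c)

Keep the phase $t$ fixed. Let $\mathbb E'$ denote expectation over a fresh sample $(P',X',D')$ from the law of $\xi$ given $\mathcal F_t$. Define the seminorm
$$\|w\|=\mathbb E'|\langle P'-\bar P,w\rangle| .$$
Choose an Auerbach basis $b_1,\dots,b_k$ of the quotient by its kernel, where $k\le s$. Thus $\|b_j\|=1$, and modulo the kernel every $w$ is a combination of the $b_j$ with coefficients at most $\|w\|$ in absolute value.

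Put $\|f\|_*=\sum_j|\langle f,b_j\rangle|$. If $f$ is orthogonal to the kernel, then $|\langle f,w\rangle|\le\|f\|_*\|w\|$. This applies almost surely to $P-\bar P$ and to $U$. Moreover, $\mathbb E_t\|P-\bar P\|_*=k\le s$. Set
$$z=|Z_t|+5\eta,\qquad a=\mathbb E'\|X'-x\|,\qquad\sigma_t=\Pr[a>\Lambda z].$$

**Step 1: The perturbation is informative with probability at least $1/3$.** Condition on $\mathcal F_t$ and $x$. The Cauchy variables are independent of both, so $\langle U,w\rangle$ is Cauchy with scale $\|w\|$. Call the perturbation *informative* if

(i) $|\langle\delta,w\rangle|\le\frac\gamma4\|w\|$ for all $w$,

(ii) $\mathbb E'|\langle\delta,X'-x\rangle|\ge\lambda a/16$, and

(iii) $g:=\langle\delta,x-\bar X\rangle\ge0$.

Each $|\langle U,b_j\rangle|$ exceeds $4s$ with probability at most $1/(2\pi s)$. So $\|U\|_*\le4s^2$, which implies (i), except with probability $1/(2\pi)$.

For fixed $w$, the event $|\langle U,w\rangle|<\|w\|/8$ has probability at most $1/(4\pi)$. Apply this to $w=X'-x$. By Markov's inequality, the samples for which the event occurs contribute at most half of $a$, except with probability $1/(2\pi)$. In that case (ii) holds.

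Conditions (i) and (ii) are invariant under $U\mapsto-U$, and $U$ is symmetric. All three conditions therefore hold with probability at least $\frac12(1-\frac1\pi)>\frac13$.

**Step 2: The bound $\sum_t\sigma_t\le9K$.** Suppose that the perturbation is informative and that none of the three cuts is deep. We claim that $a\le\Lambda z$.

There is no clipping on the region, because (i) gives
$$|\delta_j|\le\tfrac\gamma4\,\mathbb E'|P'_j-\bar P_j|\le\tfrac\gamma2\min\{\bar P_j,1-\bar P_j\}.$$
Write $d_k=\operatorname{dev}_t(\ell^k)$. Then $\|y-x\|=\operatorname{dev}_t(\ell^2-\ell^3)\le d_2+d_3$. Since no cut is deep, (9) and (i) give $\gamma d_1\le z$ and
$$\gamma d_k\le z-g-\langle\delta,y-x\rangle\le z-g+\tfrac\gamma4(d_2+d_3)\qquad(k=2,3).$$
Adding the last two inequalities yields $\gamma(d_2+d_3)+4g\le4z$. With (ii) and (iii),
$$\frac{\lambda a}{16}\le\mathbb E'|\langle\delta,X'-x\rangle|\le\operatorname{dev}_t(\ell^1-\ell^2)+g\le d_1+d_2+g\le\frac{5z}\gamma .$$
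This proves the claim.

The event $a>\Lambda z$ is determined by $\mathcal F_t$ and $x$. By Step 1, $\sigma_t$ is therefore at most three times the probability that some cut of phase $t$ is deep. Applying Lemma 1 to each of the three sequences of cuts gives $\sum_t\sigma_t\le9K$.

**Step 3: If $a\le\Lambda z$, later gaps tend to stay small.** For $t'>t$, the coefficients of $\ell^1$ are $\mathcal F_{t'}$-measurable. Expanding the definition of $Z_{t'}$ gives
$$Z_{t'}=\mathbb E_{t'}[\ell^1(\xi)]+2\eta-\langle\bar P_{t'}-\bar P,\ \bar X_{t'}-x\rangle .$$
For $t'\ge t$, define the nonnegative martingales $N_{t'}=\mathbb E_{t'}\|P-\bar P\|_*$ and $M_{t'}=\mathbb E_{t'}\|X-\bar X\|$. Jensen's inequality gives $\|\bar X-x\|\le a$, and hence $M_t\le2a$. As $\ell^1(\xi)\le0$, for $t'>t$ we have
$$Z_{t'}-2\eta\le N_{t'}(M_{t'}+a).$$

Let $\theta=\Lambda z>0$, which is $\mathcal F_t$-measurable. If $a\le\theta$, then $M_t\le2\theta$ and $\zeta_t\le\max_{t'}N_{t'}(M_{t'}+\theta)$.

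On the $\mathcal F_t$-measurable event $M_t\le2\theta$, the two factors start from at most $s$ and $3\theta$. Their product can exceed $b>0$ only if the first exceeds $\sqrt{bs/(3\theta)}$ or the second exceeds $\sqrt{3\theta b/s}$. By Doob's maximal inequality,
$$\Pr[a\le\theta,\ \zeta_t>b\mid\mathcal F_t]\le2\sqrt{3s\theta/b}.$$
Since $\zeta_t\le1$, integrating over $b\in(0,1)$ gives $\mathbb E_t[\zeta_t\mathbf 1[a\le\theta]]\le7\sqrt{s\theta}$. The event $a>\theta$ contributes at most $\sigma_t$ to $\mathbb E\zeta_t$. Jensen's inequality completes the proof. ∎

## D Proof of Theorem 3

Notation in this section is local.

### D.1 The Market

Set
$$H=T+1,\qquad r=\lceil\sqrt{\log_2T}\rceil,\qquad h=r4^r,\qquad k=h+7,\qquad b=\lceil2k\log_2T\rceil .$$
Choose a prime $q\in[Hb^2k,\,2Hb^2k]$. The numbers $h$, $k$, $b$ and $q/T$ are all $2^{O(\sqrt{\log T})}$. For large $T$, we have $q\le T^2\le4^{r^2}\le\binom hr$ and $f(T)\le2^h$.

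*States.* Let $\Sigma$ be the set of polynomials over $\mathbb F_q$ of degree less than $k$. Two distinct states agree at fewer than $k$ points. Encode each of the $q^k$ states by $b$ signs. For a pair of states, let $w(\sigma,\sigma')=(w_0,\dots,w_{2b})$ consist of $w_0=1$ followed by the two encodings.

Draw independent uniformly random functions $\pi_1,\dots,\pi_H:\Sigma\to\Sigma$. Fix a state $\sigma_1$, and let $\sigma_{t+1}=\pi_t(\sigma_t)$.

*Subcubes.* Assign distinct $r$-element sets $I_a\subseteq[h]$ to the elements $a\in\mathbb F_q$. For $z\in\{\pm1\}^h$, let $\chi_a(z)=\prod_{i\in I_a}z_i$. An *$a$-cube* is a subcube whose free coordinates are $I_a$. There are $G=2^{h-r}$ of them, and they partition $\{\pm1\}^h$. For every $a'$-cube $Q$,
$$\sum_{z\in Q}\chi_a(z)\chi_{a'}(z)=2^r\,\mathbf 1[a=a'],\tag{10}$$
because $I_{a'}\setminus I_a$ is nonempty when $a\ne a'$.

*Items.* For every $t\in[H]$, $j\in\mathbb F_q$, $l\in\{0,\dots,2b\}$ and $z\in\{\pm1\}^h$, there is a pair of items $(t,j,l,z,\pm1)$, each of capacity one.

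*Regional bidders.* There is one bidder $(t,j,a,Q)$ for every $t\in[H]$, $j,a\in\mathbb F_q$ and $a$-cube $Q$. Thus $n=Hq^2G$. For a state $\sigma$ with $\sigma(j)=a$, her *$\sigma$-bundle* is
$$\big\{\big(t,j,l,z,\ \chi_a(z)\,w_l(\sigma,\pi_t(\sigma))\big):0\le l\le2b,\ z\in Q\big\}.$$
Her value is $1$ if she receives a superset of some $\sigma$-bundle, and $0$ otherwise. Her region consists of the $(2b+1)2^{r+1}$ items with her $t$ and $j$ and with $z\in Q$. Her valuation depends only on $\pi_t$.

*The public bidder.* A *path* is a sequence $\alpha\in\Sigma^{H+1}$ with $\alpha_1=\sigma_1$. Its bundle contains, for all $t,j,l,z$, the item
$$\big(t,j,l,z,\ -\chi_{\alpha_t(j)}(z)\,w_l(\alpha_t,\alpha_{t+1})\big).$$
The public bidder has value $V_0=HqG\max\{2,q/\kappa\}$ for every superset of a path bundle, and $0$ otherwise.

### D.2 Good Allocations Reveal the Last Pointer

Take any fractional allocation. By discarding useless items, we may assume that it uses only $\sigma$-bundles, path bundles and empty bundles.

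Let $\rho$ be the public bidder's measure on paths, with total mass $1-\varphi$. Let $\nu_{tj}(\sigma)$ be $1/G$ times the total probability of $\sigma$-bundles among the bidders with indices $t,j$. For each $l$, the unused supply of the pair $(t,j,l,z,\pm1)$, averaged over $z$, equals
$$g_{tj}=1+\varphi-\nu_{tj}(\Sigma)\ge0 .$$
The welfare is therefore
$$V_0+HqG-\varphi(V_0-HqG)-G\sum_{t,j}g_{tj}.$$

The path $(\sigma_t)_t$, together with the $\sigma_t$-bundles of all bidders $(t,j,\sigma_t(j),Q)$, forms an integral allocation with $\varphi=0$ and all $g_{tj}=0$. Hence $\mathrm{OPT}=V_0+HqG\ge n/\kappa$, and every fractional allocation satisfies
$$\Delta\ge G\Big(Hq\varphi+\sum_{t,j}g_{tj}\Big).\tag{11}$$

The usages of the two items in a pair differ by at most the unused supply of the pair. Multiply their difference by $\chi_a(z)$, average over $z$, and apply (10). For all $t,j,l,a$, this gives
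$$\Big|\sum_{\sigma:\,\sigma(j)=a}\nu_{tj}(\sigma)\,w_l(\sigma,\pi_t(\sigma))-\sum_{\alpha:\,\alpha_t(j)=a}\rho(\alpha)\,w_l(\alpha_t,\alpha_{t+1})\Big|\le g_{tj}.$$
For a sign $\epsilon$, we have $\mathbf 1[w_l=\epsilon]=(w_0+\epsilon w_l)/2$. Consequently,
$$\big|\nu_{tj}[\sigma(j)=a,\ w_l=\epsilon]-\rho[\alpha_t(j)=a,\ w_l=\epsilon]\big|\le g_{tj}.\tag{12}$$

Let $\mathrm{err}_t=\rho[\alpha_t\ne\sigma_t]$, so that $\mathrm{err}_1=0$. Fix $t$ and $j$, and put $a=\sigma_t(j)$ and $c_j=\rho[\alpha_t\ne\sigma_t,\ \alpha_t(j)=a]$. Since distinct states agree at fewer than $k$ points, $\sum_jc_j\le k\cdot\mathrm{err}_t$.

A state other than $\sigma_t$ differs from it in one of its $b$ signs. Applying (12) to each of these signs gives
$$\nu_{tj}[\sigma(j)=a,\ \sigma\ne\sigma_t]\le b(c_j+g_{tj}).$$
Only such states can have $\pi_t(\sigma)\ne\sigma_{t+1}$. Applying (12) to each of the $b$ signs of the second state therefore gives
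$$\rho[\alpha_t=\sigma_t,\ \alpha_{t+1}\ne\sigma_{t+1}]\le b\big(b(c_j+g_{tj})+g_{tj}\big)\le b^2c_j+2b^2g_{tj}.$$
Average over $j$ and use $q\ge Hb^2k$:
$$\mathrm{err}_{t+1}\le\Big(1+\frac1H\Big)\mathrm{err}_t+\frac{2b^2}q\sum_jg_{tj}.$$
Iterating this inequality and using (11), we obtain $\varphi+\mathrm{err}_{H+1}\le6b^2\Delta/(qG)$.

Hence, if $\Delta<qG/(12b^2)$, the paths ending in $\sigma_{H+1}$ have $\rho$-mass more than $1/2$. The measure $\rho$ can be computed from the allocation and the public valuation alone. Such an allocation therefore reveals $\sigma_{H+1}$.

### D.3 The Last Pointer Stays Hidden

Fix the protocol's randomness, and let $\Pi_t$ be the transcript of the first $t$ rounds. The whole transcript has at most $L=nT2^h\le q^44^h$ bits. Since $q\ge8$, we have $|\Sigma|=q^{h+7}\ge8T^2L$.

Each message depends on only one of the functions $\pi_1,\dots,\pi_H$ and on earlier messages. These functions therefore remain independent given $\Pi_t$.

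For $0\le t\le T$, let $\delta_t$ be the expected total variation distance from uniform of the law of $\sigma_{t+2}$ given $(\Pi_t,\sigma_1,\dots,\sigma_{t+1})$. Then $\delta_0=0$.

Let $t\ge1$, and let $Y$ consist of the round-$t$ messages of the bidders whose valuations depend on $\pi_{t+1}$. The states $\sigma_1,\dots,\sigma_{t+1}$ are functions of $\pi_1,\dots,\pi_t$. So the law of $\pi_{t+1}$ given $(\Pi_t,\sigma_1,\dots,\sigma_{t+1})$ equals its law given $(\Pi_{t-1},Y)$. Let $F(\sigma)\in[0,1]$ be the distance from uniform of $\pi_{t+1}(\sigma)$ under this law. Then $\delta_t=\mathbb EF(\sigma_{t+1})$.

Given $(\Pi_{t-1},\sigma_1,\dots,\sigma_t)$, the state $\sigma_{t+1}$ is independent of $Y$, and its expected distance from uniform is $\delta_{t-1}$. Hence
$$\delta_t\le\delta_{t-1}+\frac1{|\Sigma|}\sum_\sigma\mathbb EF(\sigma)\le\delta_{t-1}+\sqrt{\frac L{2|\Sigma|}}\le\delta_{t-1}+\frac1{4T}.$$
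The middle step uses the inequalities of Pinsker and Jensen. It also uses that the values $\pi_{t+1}(\sigma)$ are independent a priori, so that their mutual informations with $(\Pi_{t-1},Y)$ sum to at most $L$.

Thus $\delta_T\le1/4$, and no function of the transcript equals $\sigma_{H+1}=\sigma_{T+2}$ with probability above $1/4+1/|\Sigma|\le1/2$. By Section D.2, $\mathbb E\Delta\ge qG/(24b^2)$. Since $\mathrm{OPT}\le\frac32V_0$,
$$\frac{\mathbb E\Delta}{\mathrm{OPT}}\ge\frac1{36\,b^2H\max\{2,q/\kappa\}}\ge2^{-O(\sqrt{\log T})}\min\Big\{\frac1T,\ \frac\kappa{T^2}\Big\}.$$
This proves Theorem 3. ∎
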